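# A SHORT PROOF OF THE LOCAL ACCURACY OF BROYDEN PRECONDITIONERS FOR NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergamaschi, Bru, Martínez and Putti showed that Broyden updates keep the preconditioned Newton matrices within any prescribed distance of the identity. Their theorem assumes that the Jacobian is Lipschitz continuous and nonsingular at a root, and that the initial point and the initial matrix are close enough to the root and to the Jacobian there. We give a self-contained proof by a single induction. The inequality to be proved also makes the Newton step a contraction, so no separate convergence theorem and no estimate of an inverse are needed. Under the same local assumptions, the argument also gives an explicit bound for exact steps and covers inexact steps with forcing terms bounded away from one.

**Key words.** Broyden update, Newton method, inexact Newton method, preconditioning, bounded deterioration

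**AMS subject classifications.** 65F08, 65F10, 65H10

## 1. Introduction.

Let $F$ be a differentiable map from an open set $\Omega\subset\mathbb R^n$ to $\mathbb R^n$, with Jacobian $J$. To find a root $x^*$ of $F$, Newton's method computes

$$J(x_k)s_k=-F(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1.1}$$

In large problems these linear systems are handled by a Krylov solver, and each of them requires a preconditioner $P_k=B_k^{-1}$. Its quality can be measured by

$$\|I-B_k^{-1}J(x_k)\|. \tag{1.2}$$

Bergamaschi, Bru, Martínez and Putti [2] obtain $B_{k+1}$ from $B_k$ by Broyden's rank-one formula [4]. Their main result [2, Theorem 3.6] assumes that $J$ is Lipschitz continuous and that $J(x^*)$ is nonsingular. It says that (1.2) stays below any given tolerance, for all $k$, if $x_0$ is close enough to $x^*$ and $B_0$ is close enough to $J(x^*)$.

The purpose of this note is to simplify the proof. In [2] the theorem rests on five preliminary results. Two give recurrences for the errors $B_k-J(x^*)$ and $B_k-J(x_k)$. Two more turn the recurrences into uniform bounds, and are justified by analogy with [9, Theorem 7.2.3]. The fifth bounds $\|B_k^{-1}\|$. The shortest alternative we know is to assemble three textbook results [7, Chapters 3, 5 and 8]: the local convergence theorem for Newton's method, the bounded deterioration estimate summed along the iterates, and the Banach perturbation lemma.

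Our proof starts from the fact that the Newton error is multiplied at each step by a matrix $I-M^{-1}N$, with $M$ and $N$ near $J(x^*)$. The matrix in (1.2) has the same form. One neighborhood of $J(x^*)$, chosen by continuity, therefore gives both the contraction of the iterates and the conclusion of the theorem. The matrices never leave this neighborhood, because the sum

$$\|B_k-J(x^*)\|+2\gamma\|x_k-x^*\|$$

does not increase, where $\gamma$ is the Lipschitz constant of $J$.

The ingredients are classical. Averaged Jacobians are a standard tool in the analysis of Newton's method [13]. Bounded deterioration goes back to Dennis [8] and to Broyden, Dennis and Moré [5]. The projector identity behind it, which we rederive, is also equation (3.4) of [2]. Our nonincreasing sum is a compact form of the induction used for Broyden's method in [7, Theorem 8.2.2]. Secant updates were analyzed as preconditioners by J. M. Martínez [11], [12], and a BFGS counterpart of the theorem is given in [1]; see also [3]. Explicit conditions on the initial errors for Broyden's method itself, similar in form to that of our Proposition 4.1, are due to Lin, Ye and Zhang [10]. Our contribution is the shorter argument, which we have not found in the literature.

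Section 2 recalls the update, and Section 3 contains the whole proof. Section 4, which that proof does not use, treats explicit constants and inexact steps. Conclusions are drawn in Section 5.

## 2. The Broyden preconditioner.

Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $y_k=F_{k+1}-F_k$. Given $B_0$, the update is

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k}. \tag{2.1}$$

Let $\Pi_k=s_ks_k^T/(s_k^Ts_k)$ be the orthogonal projector onto the direction of the step. Substituting $y_k=As_k$ in (2.1) shows that

$$B_{k+1}=B_k(I-\Pi_k)+A\Pi_k\qquad\text{for every matrix $A$ with } As_k=y_k. \tag{2.2}$$

If $s_k=0$, a root has been reached. We then set $B_{k+1}=B_k$ and $\Pi_k=0$, so that (2.2) still holds.

REMARK 2.1. *In practice $B_{k+1}^{-1}$ is obtained from $B_k^{-1}$ by the Sherman–Morrison formula, whose denominator is $s_k^TB_k^{-1}y_k=s_k^Ts_k\det B_{k+1}/\det B_k$. The nonsingularity proved below therefore excludes a breakdown of that formula before a root is reached.*

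## 3. Convergence analysis.

We work under the *standard assumptions* of [2].

1. $F(x^*)=0$ for some $x^*\in\Omega$.
2. There is $\gamma>0$ with $\|J(u)-J(v)\|\le\gamma\|u-v\|$ for all $u,v\in\Omega$.
3. The matrix $J_*=J(x^*)$ is invertible.

Vectors carry the Euclidean norm. In this section the matrix norm may be either the spectral or the Frobenius norm. Both satisfy $\|Xv\|\le\|X\|\,\|v\|$, and $\|XQ\|\le\|X\|$ for every orthogonal projector $Q$. We set

$$\alpha=\|J_*^{-1}\|,\qquad e_k=x^*-x_k,\qquad E_k=B_k-J_*.$$

As in [2], the subscripts $c$ and $+$ stand for $k$ and $k+1$, and we drop the index from $s$, $y$ and $\Pi$.

The only calculus we need is the following mean value formula.

LEMMA 3.1. *Under the standard assumptions, let $u,v$ lie in a closed ball of radius $R$ about $x^*$ that is contained in $\Omega$. Then $A(u,v)=\int_0^1J(u+t(v-u))\,dt$ satisfies*

$$F(v)-F(u)=A(u,v)(v-u),\qquad \|A(u,v)-J_*\|\le\gamma R.$$

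*Proof.* The identity is the fundamental theorem of calculus. The segment from $u$ to $v$ lies in the ball, so the integrand is within $\gamma R$ of $J_*$. □

THEOREM 3.2. *Under the standard assumptions, for each $\varepsilon>0$ there is $\rho>0$ with the following property. If $\|E_0\|+2\gamma\|e_0\|\le\rho$, then the iteration (1.1), (2.1) is well defined, every $B_k$ is nonsingular, and*

$$\|I-B_k^{-1}J_k\|<\varepsilon\qquad\text{for all } k\ge0.$$

*Proof.* We may assume $\varepsilon\le1/2$. The map $(M,N)\mapsto I-M^{-1}N$ is defined and continuous near $(J_*,J_*)$, and it vanishes there. Hence, for small $\rho>0$, the set $\mathcal U=\{M:\|M-J_*\|\le\rho\}$ consists of nonsingular matrices and

$$\|I-M^{-1}N\|<\varepsilon\qquad\text{for all } M,N\in\mathcal U. \tag{3.1}$$

Fix such a $\rho$, small enough that $\Omega$ contains the closed ball of radius $\rho/(2\gamma)$ about $x^*$. We show by induction that $V_k=\|E_k\|+2\gamma\|e_k\|\le\rho$.

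Suppose that $V_c\le\rho$. Then $B_c$, $J_c$ and, by Lemma 3.1, $A(x_c,x^*)$ all belong to $\mathcal U$. Applied to $B_c$ and $J_c$, inequality (3.1) is the assertion of the theorem at the current index.

Since $-F_c=A(x_c,x^*)e_c$, the same inequality (3.1) controls the Newton step:

$$e_+=e_c-s=\bigl(I-J_c^{-1}A(x_c,x^*)\bigr)e_c,\qquad\text{so}\qquad \|e_+\|\le\tfrac12\|e_c\|. \tag{3.2}$$

Thus Lemma 3.1 applies to $x_c$ and $x_+$ with $R=\|e_c\|$. It gives $y=A(x_c,x_+)s$, and (2.2) yields

$$E_+=E_c(I-\Pi)+\bigl(A(x_c,x_+)-J_*\bigr)\Pi,\qquad\text{so}\qquad \|E_+\|\le\|E_c\|+\gamma\|e_c\|. \tag{3.3}$$

By (3.2) and (3.3), $V_+\le\|E_c\|+\gamma\|e_c\|+\gamma\|e_c\|=V_c\le\rho$. □

The theorem of [2], in its original form, follows by a choice of $\varepsilon$.

COROLLARY 3.3 ([2, Theorem 3.6]). *Under the standard assumptions, let $0<\delta_1<1/\alpha$ and $\delta_1'>0$. There are $\delta,\delta_B>0$ such that $\|e_0\|<\delta$ and $\|E_0\|<\delta_B$ imply*

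$$\|I-B_k^{-1}J_k\|<\frac{\delta_1'\alpha}{1-\delta_1\alpha}\qquad\text{for all } k\ge0.$$

*Proof.* Apply Theorem 3.2 with $\varepsilon$ equal to the right-hand side, and take $\delta=\rho/(4\gamma)$ and $\delta_B=\rho/2$. □

REMARK 3.4. *The statement in [2] has the further hypothesis $\|B_0-J_0\|<\delta_B'$. It is not needed, so any $\delta_B'>0$ will do. The uniform bounds of [2, Lemmas 3.2 and 3.5] are by-products of our induction. Indeed, $\|E_k\|$ and $\|B_k-J_k\|$ are both at most $V_k\le\rho$, and $\rho$ may be taken smaller than $\delta_1$ and $\delta_1'$.*

## 4. Notes on constants and inexact steps.

From here on, matrices carry the spectral norm.

### 4.1. An explicit bound.

Replacing the continuity argument by the usual perturbation estimate shows how accurate the initial data need to be.

PROPOSITION 4.1. *Under the standard assumptions, suppose that $\Omega$ contains the closed ball of radius $\|e_0\|$ about $x^*$, and that $\sigma=\|E_0\|+2\gamma\|e_0\|<1/\alpha$. Then the iteration (1.1), (2.1) is well defined, every $B_k$ is nonsingular, and*

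$$\|I-B_k^{-1}J_k\|\le\frac{\alpha\sigma}{1-\alpha\sigma}\qquad\text{for all } k\ge0.$$

*Proof.* If $\|M-J_*\|\le\tau<1/\alpha$, then $\|Mv\|\ge(1/\alpha-\tau)\|v\|$ for every $v$. Hence $M$ is nonsingular and

$$\|I-M^{-1}N\|=\|M^{-1}(M-N)\|\le\frac{\alpha\|M-N\|}{1-\alpha\tau}. \tag{4.1}$$

Assume inductively that $V_c\le\sigma$ and $\|e_c\|\le\|e_0\|$. Since $\|B_c-J_c\|\le V_c\le\sigma$, the claimed bound is (4.1) with $M=B_c$, $N=J_c$ and $\tau=\sigma$.

Next take $M=J_c$, $N=A(x_c,x^*)$ and $\tau=\gamma\|e_c\|<1/(2\alpha)$. Here $\|M-N\|\le\int_0^1\gamma t\|e_c\|\,dt=\tau/2$, so the right-hand side of (4.1) is less than $1/2$. This gives (3.2). Then (3.3) and $V_+\le V_c$ follow as before. □

### 4.2. Inexact Newton steps.

The analysis in [2] is written for exact steps, whereas the algorithm there accepts any step satisfying

$$\|J_ks_k+F_k\|\le\eta_k\|F_k\|. \tag{4.2}$$

Our induction covers this case once the error is measured by $\|J_*e_k\|$, a device of Dembo, Eisenstat and Steihaug [6].

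THEOREM 4.2. *Under the standard assumptions, let $0\le\eta<1$ and $\varepsilon>0$. There is $\delta>0$ with the following property. Suppose that $\|e_0\|<\delta$ and $\|E_0\|<\delta$, that $x_{k+1}=x_k+s_k$ with $s_k$ satisfying (4.2) for some $\eta_k\le\eta$, and that $B_k$ is updated by (2.1). Then the iterates stay in $\Omega$ and converge to $x^*$. Moreover, for all $k\ge0$, the matrices $J_k$ and $B_k$ are nonsingular and $\|I-B_k^{-1}J_k\|<\varepsilon$.*

*Proof.* Put $q=(1+\eta)/2$. The function

$$\varphi(M,N)=\|J_*(I-M^{-1}N)J_*^{-1}\|+\eta\,\|J_*M^{-1}\|\,\|NJ_*^{-1}\|$$

is continuous near $(J_*,J_*)$, where its value is $\eta<q$. Choose $\rho$ and $\mathcal U$ as in (3.1), with $\rho$ so small that $\varphi\le q$ on $\mathcal U\times\mathcal U$ and that $\Omega$ contains the closed ball of radius $\rho/\gamma$ about $x^*$. Define

$$d_k=\alpha\|J_*e_k\|\ge\|e_k\|,\qquad W_k=\|E_k\|+\frac{\gamma d_k}{1-q},$$

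and choose $\delta$ so that the hypotheses imply $W_0\le\rho$.

Suppose that $W_c\le\rho$. Then $B_c$, $J_c$ and $A=A(x_c,x^*)$ lie in $\mathcal U$, and (3.1) gives the required bound at the current index. Since $F_c=-Ae_c$, the residual $r=J_cs+F_c$ satisfies

$$e_+=(I-J_c^{-1}A)e_c-J_c^{-1}r,\qquad \|r\|\le\eta\,\|AJ_*^{-1}\|\,\|J_*e_c\|.$$

Multiplying the first relation by $\alpha J_*$ and taking norms, we obtain $d_+\le\varphi(J_c,A)\,d_c\le q\,d_c$. In particular, Lemma 3.1 applies to $x_c$ and $x_+$ with $R=d_c$. The identity in (3.3) holds for any step, so $\|E_+\|\le\|E_c\|+\gamma d_c$. Therefore

$$W_+\le\|E_c\|+\gamma d_c+\frac{\gamma q\,d_c}{1-q}=W_c\le\rho.$$

This closes the induction, and $\|e_k\|\le q^kd_0\to0$. □

## 5. Conclusions.

Near a root with a nonsingular, Lipschitz continuous Jacobian, the accuracy of the Broyden preconditioner follows from one induction. A single bound on $I-M^{-1}N$ gives the conclusion and halves the Newton error, and this decrease compensates for the error added by the update. The second error sequence, the bound on $\|B_k^{-1}\|$ and the separate convergence theory for Newton's method are all dispensed with.

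The same induction gives an explicit bound and applies to inexact steps with a constant forcing term below one. As in [2], the results are local and require an accurate initial matrix. They do not assert that (1.2) tends to zero as $k\to\infty$.
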